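# THREE REPLAYS REPLACE ACTION LABELS: IDENTIFYING LATENT ACTIONS UNDER PARTIAL OBSERVABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent-action models try to recover commands from video that carries no action labels. Re-executing an unnamed command is known to identify the commands of finite, fully observed, deterministic and reversible systems. We develop the corresponding theory for general ergodic systems. States may be hidden, commands may be continuous, effects may be noisy or coincide, and an unknown demonstrator may use information that the camera never sees. We prove that two replays of each command determine the action-conditioned dynamics up to one linear isometry, shared by all contexts and horizons. Among systems with linearly independent commands, three replays determine the dynamics and the demonstrator's action-labeled trajectory law up to one relabeling. A fourth replay removes the independence condition on the competing model. Each count is optimal. Partial observability has other costs: trials may need to store half as many commands as the system has, and exact identification may need superpolynomial length. Approximate identification is cheaper. With further replays, matching the law of a single randomized trial of polynomial length certifies a command-to-code dictionary, whatever the sizes of the state, command and observation spaces.

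## 1 INTRODUCTION

A latent-action model assigns codes to the changes in a video and learns dynamics conditioned on those codes (Schmidt & Jiang, 2024; Bruce et al., 2024). The codes support control only if each one keeps its meaning from one situation to the next. Anonymous (2026) shows that internal consistency checks cannot ensure this, and that two short protocols can. One holds a command fixed, and the other returns to it after an intervening command.

That theorem assumes that the learner sees a finite state, that every command is a permutation, and that no two commands ever have the same effect. Its proof reads a command-to-code matching off each transition and propagates the matching along the state graph. In video there may be no such local matching. A button can do nothing against a wall, act only in combination with other buttons, or change a variable that becomes visible much later. Coinciding effects alone exclude about three quarters of the Procgen pairs sampled in that work, which leaves continuous and partially observed systems open.

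We ask whether the bare information that two steps share a command can substitute for labels in such systems. It can, and **the number of replays needed does not grow with the system**. Our argument treats a replay as the contraction of two indices of a tensor. Well-separated stretches of one video then evaluate a tensor network, and invariant theory recovers the tensors from these values. No individual command has to be decoded.

**Contributions.** First, we determine what two, three, four and arbitrarily many replays identify in ergodic systems (Theorems 3.1 and 3.2). Second, we show that these counts are optimal, that no bounded command memory suffices, and that exact identification can require superpolynomially long trials (Propositions 3.3, 3.4 and 4.1). Third, we give a label-free certificate whose trial length is polynomial in the horizon and inverse accuracy and linear in the mixing time (Theorem 4.2). It yields a finite-sample guarantee for maximum likelihood.

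## 2 Observation model and recovery criteria

**Systems.** A *system* $\mathcal S$ has hidden states $X$, commands $A$ and observations $\mathcal O$, all standard Borel spaces. It also has an initial law, a transition kernel $P(dx',do\mid x,a)$ and a demonstrator $\pi(da\mid x)$. The hidden state may contain the demonstrator's memory and private information. A *competitor* $\mathcal S'$ is another system with the same observation space. We call its commands *codes* and mark its objects with primes.

**Replay trials.** A *free step* draws a command from $\pi(\cdot\mid x)$ and executes it. A *replay* executes the command drawn at a specified earlier free step. A *schedule* is a finite sequence of such steps, fixed in advance. The learner knows the schedule and sees only the resulting observations, which form a *trial*. In a *$k$-replay* schedule, no free step is replayed more than $k$ times. We write $\mathcal S\equiv_k\mathcal S'$ if all $k$-replay trials have the same law in both systems, and we allow $k=\infty$.

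**Ergodicity.** Let $\bar P$ be the state kernel of a free step. Every system is assumed to have a probability law $\mu$ such that

$$\frac1L\sum_{\ell=1}^L\bar P^\ell g(x)\longrightarrow\int g\,d\mu\quad\text{for every }x\text{ and every bounded measurable }g.\tag{1}$$

This covers finite chains with one recurrent class and positive Harris chains, including episodic tasks that reset with finite mean episode length. Some such condition is needed, since commands can be relabeled separately on disconnected components. Applying (1) to $\bar Pg$ shows that $\mu$ is invariant. We write $p=\int\pi(\cdot\mid x)\,\mu(dx)$ for the stationary law of a command.

**What labels would provide.** A *window* of horizon $T$ consists of $T$ free steps, which supply context, followed by prescribed commands $a_1,\dots,a_T$. Let $R_T(\cdot\mid a_{1:T})$ be the law of its $2T$ observations when it starts from $\mu$. A *test* is a bounded measurable function $\psi$ on $\mathcal O^{2T}$, and its *response* is

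$$f_\psi(a_{1:T})=\int\psi\,dR_T(\cdot\mid a_{1:T}).$$

Let $D_T$ be the joint law of the commands and observations of $T$ free steps started from $\mu$. The kernels $R_T$ form the world model. The laws $D_T$ describe labeled demonstrations, so they determine both inverse dynamics and the behavior-cloning policy.

**Command effects.** Call $u\in L^2(p)$ *inert* if $\int f_\psi(a_{1:T})u(a_t)\,p(da_t)=0$ almost everywhere, for every $T$, $t$ and $\psi$. The *effect space* $V$ is the orthogonal complement of the inert functions. Thus $f_\psi\in V^{\otimes T}$ and $1\in V$. We use two optional conditions.

- The commands are *linearly independent* if $V=L^2(p)$. For finitely many commands, this says that any two different mixtures of commands behave differently in some context. It also holds when an observed state moves to $g(x,a)$ plus Gaussian noise and $g(x,\cdot)$ is injective.
- A *marginal response* is obtained from $f_\psi$, with $\psi\ge0$, by integrating out all arguments but one against $p$. The commands are *decodable* if finite sums of marginal responses are dense among the nonnegative functions in $L^2(p)$. This implies linear independence. In a finite, fully observed, deterministic system, it holds as soon as the commands have distinct effects at one recurrent state.

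**Recovery criteria.** We say that $\mathcal S'$ *recovers* $\mathcal S$ if one measurable map $\theta\colon A'\to A$ has two properties for every $T$. First,

$$R'_T(\cdot\mid c_{1:T})=R_T(\cdot\mid\theta(c_1),\dots,\theta(c_T))\quad\text{for }p'^{\otimes T}\text{-almost every }c_{1:T}.$$

Second, applying $\theta$ to the codes sends $D'_T$ to $D_T$.

More generally, a *dictionary* is a coupling $\gamma$ of $p$ and $p'$. It is *lossless* if $R_T(\cdot\mid a_{1:T})=R'_T(\cdot\mid c_{1:T})$ holds $\gamma^{\otimes T}$-almost everywhere for every $T$. Neither $\theta$ nor $\gamma$ depends on the state or the history.

## 3 What replays identify

This section gives the identification results and shows which resources they need. All proofs are in Appendix A.

### 3.1 Two replays remove the dependence on context

**Theorem 3.1** (Linear identification). *Suppose $\mathcal S\equiv_k\mathcal S'$ with $2\le k\le\infty$. Then there is a linear isometry $U$ from $V$ onto $V'$ with $U1=1$ and*

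$$f'_\psi=U^{\otimes T}f_\psi\quad\text{for every horizon }T\text{ and every test }\psi.\tag{2}$$

*Moreover, there is a dense subspace $V_0\subseteq V$ such that $V_0$ and $UV_0$ consist of bounded functions and, for all $u_i\in V_0$,*

$$\int u_1\cdots u_r\,dp=\int Uu_1\cdots Uu_r\,dp'\quad\text{for every finite }r\le k,\tag{3}$$

$$\mathbb E_{D_T}\Big[\chi(O_{1:T})\prod_tu_t(A_t)\Big]=\mathbb E_{D'_T}\Big[\chi(O_{1:T})\prod_tUu_t(A'_t)\Big]\tag{4}$$

*for every $T$ and every bounded measurable $\chi$.*

Intuitively, a competitor can still mix commands linearly, but it must use the same mixture in every context and at every step. The theorem assumes only ergodicity. The two systems may have different hidden states, different demonstrators and different numbers of commands.

### 3.2 Three replays recover the commands

**Theorem 3.2** (Identification from replays).

*(a) If both systems have linearly independent commands and $\mathcal S\equiv_3\mathcal S'$, then $\mathcal S'$ recovers $\mathcal S$ through a map $\theta$ that is invertible up to null sets.*

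*(b) If $\mathcal S$ has linearly independent commands and $\mathcal S\equiv_4\mathcal S'$, then $\mathcal S'$ recovers $\mathcal S$.*

*(c) If $\mathcal S$ has decodable commands and $\mathcal S\equiv_2\mathcal S'$, then $\mathcal S'$ recovers $\mathcal S$.*

*(d) If $\mathcal S\equiv_\infty\mathcal S'$, then a lossless dictionary exists.*

The third replay shows how functions of a command multiply, and an isometry that respects multiplication comes from a relabeling. Parts (b)–(d) allow every ergodic competitor, including one that spends many codes on each command.

If both demonstrators are *blind*, meaning $\pi(\cdot\mid x)$ does not depend on $x$, the original execution can serve as a replay. Every count then drops by one (Appendix A.2). In particular, one replay per command suffices for decodable commands, as in the setting of Anonymous (2026).

### 3.3 Limits on replays and memory

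**Proposition 3.3** (The counts are optimal). *Theorem 3.1 and Theorem 3.2(c) fail with one replay. Part (a) fails with two, and part (b) fails with three. Part (d) fails with any fixed finite number. All counterexamples are finite systems.*

The *buffer size* of a schedule is the largest number of past free steps that are still awaiting a replay at any one time. Holding a command fixed has buffer size one, and so does returning to it after an intervening command.

**Proposition 3.4** (No bounded buffer suffices). *For every $n\ge2$ there are two deterministic systems with $6n$ hidden states, $2n$ linearly independent commands and a uniform blind demonstrator, with the following properties. Every schedule of buffer size less than $n$ has the same trial law in both, regardless of its length and number of replays. No linear map satisfies (2).*

Hidden state therefore changes which protocols work. It leaves the number of replays constant, but it can force many different commands to be stored together.

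## 4 What one trial guarantees

Section 3 compares trials of all lengths. This section asks how much a trial of moderate length can establish.

### 4.1 Exact identification can require long trials

With action labels, two $n$-state systems that agree for $2n-1$ steps agree forever (Paz, 1971). Replay trials admit no polynomial bound of this kind.

**Proposition 4.1** (Superpolynomial length). *For infinitely many $m$ there are two systems, each with $m$ linearly independent commands and at most $5m^2$ hidden states, that have no lossless dictionary but agree on all trials shorter than $\exp\big((1+o(1))\sqrt{m\ln m}\big)$.*

### 4.2 A certificate of polynomial length

We therefore measure approximate recovery. Let $\psi$ now take values in the unit ball of a separable Hilbert space $\mathcal G$. Examples are a normalized video embedding, a kernel feature map and a one-hot encoding. For a probability measure $\nu$ and a bounded $\mathcal G$-valued function $g$ of $T$ arguments, put

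$$\|g\|_\nu=\sup_{\|w_t\|_{L^2(\nu)}\le1}\Big\|\int g(z_{1:T})\prod_tw_t(z_t)\,d\nu^{\otimes T}\Big\|,\qquad \operatorname{err}_\psi(\gamma)=\|f_\psi-f'_\psi\|_\gamma.$$

Suppose a plan draws its commands independently with densities $u_t$ relative to $p$, and we translate each command through $\gamma$. The competitor then predicts the mean of $\psi$ to within $\operatorname{err}_\psi(\gamma)\prod_t\|u_t\|_{L^2(p)}$. The product is the usual importance-sampling coverage factor.

A system is *$\tau$-mixing* if $\bar P^\tau(x,\cdot)$ is within total variation $1/4$ of $\mu$ for every $x$. A *pool trial* first stores the commands of $N$ free steps. It then runs $M$ windows, each of which replays $T$ pool entries chosen independently and uniformly. A gap of free steps precedes every stored step and every window. The data are the chosen indices and the observations.

**Theorem 4.2** (Dimension-free certificate). *There is an absolute constant $C$ with the following property. For all integers $T,\tau\ge1$ and all $\varepsilon\in(0,1]$, there is a pool trial of length at most $\tau(2T/\varepsilon)^C$ such that, whenever its laws under two $\tau$-mixing systems are within total variation $1/2$, every unit-ball-valued test $\psi$ of horizon $T$ has a dictionary $\gamma$ with*

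$$\operatorname{err}_\psi(\gamma)\le\varepsilon.$$

The theorem needs no linear independence, separation or rank bound. The trial examines only polynomially many of the $N^T$ command sequences in its pool, yet one dictionary serves all $T$ positions. Its number of replays must grow with $1/\varepsilon$, since $k$ replays cannot certify an error below $1/(3k+3)$ (Appendix A.4).

**Corollary 4.3** (Maximum likelihood). *Let $\mathcal F$ be a finite class of $\tau$-mixing systems that contains the truth. Given at least $7\ln(|\mathcal F|/\delta)$ independent copies of this pool trial, with probability at least $1-\delta$ every maximum-likelihood member of $\mathcal F$ satisfies the conclusion of Theorem 4.2.*

## 5 Related work

**Identifying latent actions.** The replay protocols and dictionary viewpoint of Anonymous (2026) are our starting point. Lachapelle (2025) uses continuity and distinguishable effects. Schur (2026) uses diverse demonstrators with Markov observations, and Bian et al. (2026) use noisy action labels. Cao et al. (2026) identify the dynamics shared by paired videos, assuming that these dynamics are a function of the source video. Theorems 3.1 and 3.2(a,b) need neither Markov observations nor the ability to read a command from a video.

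**Repeated measurements.** Three conditionally independent views identify many latent-variable models (Hu & Schennach, 2008; Allman et al., 2009). The closest static result is that of Vandermeulen & Scott (2019). For finite mixtures observed in groups, they obtain the thresholds three and four under linear independence, and two under a separability-type condition. Theorem 3.2 shows that these thresholds survive hidden dynamics and continuous commands. It does not follow by treating the replays of one command as its views. In the systems of Proposition 3.4, such views reveal nothing about one bit of the command, however many are taken.

**Tensor networks.** That complete contractions determine real tensors up to an orthogonal map follows from Weyl (1946); see Schrijver (2008) and Young (2024). Assaad (2026) extends this to finite families of symmetric Hilbert tensors by spectral truncation. Appendix A.2 uses the same truncation pattern, with pointwise bounds that also accommodate the forms (3) and (4), which need not be Hilbert tensors. Cai & Young (2025) prove a graph counterpart of the threshold three. The construction for Proposition 3.4 adapts the parity twist of Cai, Fürer & Immerman (1992).

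**Inverse counting.** Theorem 4.2 is in the spirit of the inverse counting lemma of Borgs et al. (2008), which couples two sampled graphs. Here the kernels have $T$ arguments and are sampled sparsely, and the bound is polynomial in $T$. We also use low-rank regularity (Frieze & Kannan, 1999), median-of-means estimation, and the entropy bound for conditioned product measures familiar from Raz (1998).

## 6 Conclusion

In ergodic systems with linearly independent commands, three replays of each unnamed command determine the world model and the labeled demonstration law up to one relabeling. Two replays determine the world model up to one linear isometry, with no condition on the commands.

**What to collect.** Under partial observability, store several commands and replay them in new combinations after the state has mixed. Further repetitions of one command cannot make up for a small buffer.

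**Limitations.** Replays are interventions, and their schedule must be known. The exact theorems concern population laws of long trials, so they do not subsume the three-step guarantee available for fully observed permutations. The certificate has a large exponent, and its dictionary may depend on the chosen vector-valued test. We give no efficient algorithm for maximizing the likelihood.

# A PROOFS

## A.1 Trials evaluate diagrams

Take finitely many independent records $(A^i_{1:T_i},O^i_{1:T_i})\sim D_{T_i}$, bounded measurable functions $\chi_i$, and scalar tests $\psi_j$. Fill every argument of every response $f_{\psi_j}$ with one of the variables $A^i_t$, using no variable more than $k$ times. We call

$$\mathbb E\Big[\prod_i\chi_i(O^i_{1:T_i})\prod_jf_{\psi_j}(\cdots)\Big]$$

a *$k$-diagram*. A record with $T_i=1$ and $\chi_i=1$ simply integrates one variable against $p$.

**Lemma A.1.** *If $\mathcal S\equiv_k\mathcal S'$, then every $k$-diagram has the same value in both systems.*

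*Proof.* Build a schedule with a block of $T_i$ free steps for each record, followed by a window for each $\psi_j$ that replays the indicated commands. Put a gap of free steps before every block and every window. This is a $k$-replay schedule. Hence the product of the $\chi_i$ and $\psi_j$, evaluated on their own segments, has the same expectation in both systems for all gap lengths.

Average the last gap length over $1,\dots,L$ and condition on everything before that gap. If $x$ is the state at that time, the conditional expectation is $L^{-1}\sum_\ell\bar P^\ell g(x)$ for a bounded measurable $g$ determined by the earlier history. By (1) and bounded convergence, letting $L\to\infty$ replaces the last segment by one that starts from an independent draw of $\mu$.

After this segment is integrated out, the integrand is a bounded function of the commands and observations in the earlier segments. We can therefore repeat the argument for each gap, from last to first. The iterated limit is the diagram. □

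## A.2 Proof of Theorem 3.1

A *complete contraction* of a list of multilinear forms takes finitely many copies of them, pairs all their slots, and sums each pair over an orthonormal basis. We use the following consequence of the first fundamental theorem for the orthogonal group (Weyl, 1946; Young, 2024; stated in this form in Assaad, 2026, Proposition 3.6).

**Fact.** *Consider two finite lists of real multilinear forms, of matching orders, on Euclidean spaces of the same finite dimension. If all corresponding complete contractions agree, then one linear isometry carries the first list to the second.*

*Step 1: a bounded basis of $V$.* For each $T$, fix a countable algebra generating the Borel sets of $\mathcal O^{2T}$. Enumerate as $(\psi_i,t_i)_{i\ge1}$ all pairs of an indicator from one of these algebras and an argument position. Let $F_i(a)$ be $f_{\psi_i}$ with argument $t_i$ fixed at $a$, viewed as an $L^2$ function of the other arguments. Set

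$$F(a)=\bigoplus_i2^{-i/2}F_i(a),\qquad K(a,b)=\langle F(a),F(b)\rangle,\qquad\Sigma=\int F\otimes F\,dp.$$

Then $\|F(a)\|\le1$ for every $a$, and $\Sigma$ is positive with trace at most one. By a monotone class argument, $u$ is inert exactly when $\int uF\,dp=0$.

Let $(\lambda_j,e_j)$ be the orthonormal eigenpairs of $\Sigma$ with $\lambda_j>0$. The singular value decomposition of $u\mapsto\int uF\,dp$ shows that the bounded functions $\phi_j=\lambda_j^{-1/2}\langle F,e_j\rangle$ form an orthonormal basis of $V$. Let $V_0$ be their linear span. For $\eta>0$, let $V_\eta$ be the span of those with $\lambda_j>\eta$, which is finite-dimensional.

For a continuous function $h$ on the spectrum of $\Sigma$, define $G_h(a,b)=\langle F(a),h(\Sigma)F(b)\rangle$. At every point,

$$|G_h(a,b)|\le\sup|h|.\tag{5}$$

For $h(\lambda)=\lambda^j$ we have $G_h(a,b)=\int K(a,z_1)K(z_1,z_2)\cdots K(z_j,b)\,dp^{\otimes j}$, which is $K(a,b)$ when $j=0$.

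*Step 2: observable networks.* Consider all forms $\Lambda(u_1,\dots,u_r)=\mathbb E\big[W\prod_su_s(\xi_s)\big]$ of the following four types:

1. The $\xi_s$ are independent with law $p$, and $W=f_\psi(\xi)$.
2. $\xi_1=\dots=\xi_r$ has law $p$, with $W=1$ and $r\le k$.
3. $(\xi,O)$ has law $D_r$, and $W=\chi(O)$.
4. $\xi_1,\xi_2$ are independent with law $p$, and $W=K(\xi_1,\xi_2)$.

Take finitely many such forms, realized independently, and pair all their slots. Define

$$Z(h)=\mathbb E\Big[\prod W\prod_{\text{pairs }\{s,s'\}}G_h(\xi_s,\xi_{s'})\Big].$$

Suppose $h$ is a polynomial. Expand each factor $K(a,b)$ as $\sum_i2^{-i}\langle F_i(a),F_i(b)\rangle$. Each term uses $a$ once, $b$ once, and each of its own integration variables twice. Consequently a variable $\xi_s$ fills two response arguments in types 1 and 4, $r$ arguments in type 2, and one argument in type 3. Every other variable fills two.

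Thus $Z(h)$ is an absolutely convergent series of $k$-diagrams, with coefficients that do not depend on the system. Lemma A.1 gives $Z(h)=Z'(h)$. By (5) and polynomial approximation, this equality extends to every $h$ that is continuous on the union of the two spectra.

*Step 3: finite-dimensional isometries.* The spectra can accumulate only at zero. We may therefore take $h(\lambda)=1/\lambda$ for $\lambda>\eta$ and $h(\lambda)=0$ otherwise. Then

$$G_h(a,b)=\sum_{\lambda_j>\eta}\phi_j(a)\phi_j(b),$$

so $Z(h)$ is the corresponding complete contraction of the forms restricted to $V_\eta$. Pairing the two slots of the type 2 form with $r=2$ gives $\dim V_\eta=\dim V'_\eta$.

By the Fact, every finite collection of our forms is preserved by some isometry $V_\eta\to V'_\eta$. The isometries form a compact set, so one of them, $U_\eta$, preserves all the forms.

*Step 4: one isometry.* The type 4 form has matrix $\operatorname{diag}(\lambda_j)$ in the basis $(\phi_j)$. Hence $U_\eta$ preserves its eigenspaces and maps $V_\zeta$ onto $V'_\zeta$ for every $\zeta\ge\eta$. Along a diagonal subsequence with $\eta\to0$, the restrictions converge on every $V_\zeta$.

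The limit is an isometry $U$ from $V_0$ onto $V'_0$ that preserves all the forms, and it extends to an isometry from $V$ onto $V'$. Types 2 and 3 give (3) and (4). Type 1 gives (2), because $f_\psi\in V^{\otimes T}$ and $f'_\psi\in V'^{\otimes T}$. The constant test with $T=1$ gives $U1=1$. □

**Blind demonstrators.** If the demonstrator is blind, a free step executes an independent draw from $p$ in every state. In Lemma A.1 we can then omit the block of any variable integrated against $p$, and make its first occurrence in a window a free step. This saves one replay for each such variable. The remaining variables, of type 3, are replayed only once. For two blind systems, $(k-1)$-replay trials therefore suffice throughout the proof.

## A.3 Proof of Theorem 3.2

*Step 1: $U$ respects products in cases (a)–(c).* In these cases $V=L^2(p)$. We claim that

$$U(uv)=Uu\cdot Uv\qquad\text{for }u\in V_0,\ v\in L^2(p).\tag{6}$$

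For fixed $u\in V_0$ both sides are continuous in $v$, so a dense set of $v$ suffices.

In (a) and (b), let $u,v,w\in V_0$. Equation (3) with $r=3$ gives $\langle U(uv),Uw\rangle=\langle Uu\cdot Uv,Uw\rangle$. Thus $U(uv)$ is the orthogonal projection of $Uu\cdot Uv$ onto $V'$. In (a), this projection is the identity. In (b), equation (3) with $r=4$ gives $\|Uu\cdot Uv\|=\|uv\|=\|U(uv)\|$, so the vector again equals its projection.

In (c), equation (2) and $U1=1$ show that $U$ sends marginal responses to marginal responses. By decodability, $U$ preserves nonnegativity. For a measurable set $B$, the functions $U1_B$ and $U1_{A\setminus B}$ are then nonnegative and orthogonal, and they sum to one. They are therefore indicators.

By orthogonality, disjoint sets give disjoint indicators, so $U(uv)=Uu\cdot Uv$ for simple $u$ and $v$. For fixed simple $v$, continuity extends this identity to all $u\in L^2(p)$. This proves (6).

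*Step 2: a lossless dictionary.* Since $U1=1$, the isometry $U$ preserves integrals. Induction with (6) therefore gives (3) for every $r$. In case (d), Theorem 3.1 gives this directly.

Bounded random variables are determined by their joint moments. Hence $(\phi_j(a))_j$ under $p$ and $(U\phi_j(c))_j$ under $p'$ have the same law. Disintegrating over this law yields a coupling $\gamma$ under which the two sequences coincide.

Expansion in the basis now gives $u(a)=Uu(c)$ almost surely for each $u\in V$. By (2), it also gives $f_\psi(a_{1:T})=f'_\psi(c_{1:T})$ almost surely under $\gamma^{\otimes T}$. Countably many tests determine $R_T$, so $\gamma$ is lossless. This proves (d).

*Step 3: a relabeling.* In (a)–(c), choose a Borel injection $\iota\colon A\to[0,1]$. It belongs to $V$, so $\iota(a)=U\iota(c)$ almost surely. Thus $a=\theta(c)$ almost surely for a measurable $\theta$, and $Uu=u\circ\theta$. In (a), exchanging the two systems in this argument gives an inverse of $\theta$ up to null sets.

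Losslessness is now the required identity for $R_T$. By (4), $D_T$ and the image of $D'_T$ agree on all functions $\chi\prod_tu_t$ with $u_t\in V_0$. Each command has marginal law $p$ under both measures. By density, the $u_t$ can therefore be replaced one at a time by arbitrary bounded measurable functions. The two measures are equal. □

## A.4 Counterexamples

*Proof of Proposition 3.3.* Given points $z_1,\dots,z_m$ in the closed unit disc, with $m\ge2$, define a system with $X=A=[m]$. The state is drawn afresh and uniformly at every step, and the demonstrator plays $a=x$. Let $Q_z$ be the law on $\{\pm e_1,\pm e_2\}$ with $Q_z(s)=(1+\langle s,z\rangle)/4$. If $a=x$, the observation is $0$. Otherwise it is drawn from $Q_{z_a}$ with probability $m/(2m-2)$ and is $0$ with the remaining probability.

Free steps always show $0$. Given the stored commands, replays are independent, and a replay of $a$ has law $\frac12\delta_0+\frac12Q_{z_a}$. This law is affine and injective in $z_a$, which has three consequences:

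- The $k$-replay laws depend only on the moments of the list $(z_a)$ up to order $k$.
- The commands are linearly independent exactly when the points are affinely independent.
- A lossless dictionary can pair only equal points.

Take a regular $(k+1)$-gon on the unit circle and its rotation by $\pi/(k+1)$. In complex notation, $z^i\bar z^j$ has mean $1\{i=j\}$ on both whenever $i+j\le k$. The two systems thus agree on $k$-replay trials and have no lossless dictionary. This handles (d), and $k=2$ handles (a).

For $k=1$, the lists are $\pm e_1$ and $\pm e_2$. The first system is decodable, since each of the observations $\pm e_1$ can come from only one command. The first coordinate of the replayed observation has a nonzero response in this system and zero response in the other. No isometry satisfies (2), so Theorem 3.1 and part (c) fail.

For (b), the lists $(-e_1/\sqrt2,\,e_1/\sqrt2)$ and $(-e_1,0,0,e_1)$ have equal moments up to order three, and the first is affinely independent. □

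**A lower bound for certificates.** The polygon systems are $1$-mixing. Take $T=1$ and let $\psi$ be the replayed observation, so that $f_\psi(a)=z_a/4$. Vertices of the two polygons are at distance at least $2/(k+1)$. A linear map into $\mathbb R^2$ has operator norm at least $1/\sqrt2$ times its Hilbert–Schmidt norm. Every dictionary therefore has error at least $1/(2\sqrt2(k+1))>1/(3k+3)$.

*Proof of Proposition 3.4.* A command $(i,s)\in[n]\times\mathbb Z_2$ has a name $i$ and a bit $s$. Time is divided into rounds of $n$ steps, whose types $b$ alternate between $0$ and $1$. Each system starts at the beginning of a round of type $0$. Every step shows the type, the position in the round and the name of the command.

If a round uses the names $1,\dots,n$ in order, then system $c\in\{0,1\}$ also shows $\sum_is_i+cb \pmod 2$ at its last step. The hidden state holds the type, the position, and either the running parity or a failure flag. There are $6n$ states, and the initial state recurs every $2n$ steps, so (1) holds.

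With $T=n$, let $f_b$ be the response of the event that the prescribed commands fill a round of type $b$ and produce the bit $0$. Then

$$f_b=\frac1{2n}\,1\Big\{\text{the names are in order and }\sum_is_i+cb=0\Big\}.$$

By fixing all but one argument of $f_0$, we can obtain a nonzero multiple of the indicator of any command. The commands are therefore linearly independent. We have $f_0=f_1$ in system $0$ but not in system $1$, which rules out (2).

Now fix a schedule of buffer size less than $n$. Maintain a mask $\varphi\in\mathbb Z_2^n$, initially zero. Whenever system $0$ executes $(i,s)$, let system $1$ execute $(i,s+\varphi_i)$. Between rounds, flip $\varphi_i$ for the least name $i$ that is absent from the buffer.

The mask of a stored command never changes while it is stored, so replays remain replays. Free commands remain independent and uniform, because the mask depends only on the past. In a round of type $b$ we have $\sum_i\varphi_i=b$, so the two systems show identical observations. □

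*Proof of Proposition 4.1.* Let $q_1,\dots,q_r$ be the first $r\ge2$ primes, with sum $m$ and product $Q$. The prime number theorem gives $\ln Q\sim\sqrt{m\ln m}$, as in Landau's estimate for the largest order of a permutation. The commands are the pairs $(i,j)$ with $j\in\mathbb Z_{q_i}$, and the demonstrator is uniform and blind.

Rounds have $r$ steps, and the system starts at the beginning of a round. A hidden angle $y\in\{0,\pi/2,\pi,3\pi/2\}$ starts each round at zero. Command $(i,j)$ moves it to $y'$ with probability $\frac14(1+\cos(y'-y-\alpha))$. Here $\alpha=2\pi j/q_i$, except that a parameter $\omega$ is added to $\alpha$ in the first step of a round.

Each step shows its position, the name $i$, and whether the command equals the previous one. A round with names $1,\dots,r$ in order also shows its final angle. By induction on the steps, this angle has law

$$\frac14\Big(1+2^{1-r}\cos\Big(y-\omega-2\pi\sum_ij_i/q_i\Big)\Big).\tag{7}$$

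The system needs at most $5r(m+1)\le5m^2$ states and has one recurrent class. The response $1\{a_1=a_2\}$ shows that its commands are linearly independent.

For a schedule shorter than $Q$, the probability of any observation sequence is a trigonometric polynomial in $\omega$ of degree less than $Q$. The relabeling $(i,j)\mapsto(i,j+s_i)$ preserves names, equalities and the demonstrator. In (7) it shifts $\omega$ by $2\pi\sum_is_i/q_i$, and these shifts realize every multiple of $2\pi/Q$ modulo $2\pi$. The polynomial thus has period $2\pi/Q$, so it is constant.

However, the maximum of (7) at $y=0$ over command sequences differs between $\omega=0$ and $\omega=\pi/Q$. These two systems have no lossless dictionary. □

## A.5 Proofs of the certificate

Fix $T$, $\varepsilon$ and $\psi$, and write $f=f_\psi$. Set

$$\eta=\frac{\varepsilon}{1000T},\qquad N=\lceil\eta^{-19}\rceil,\qquad J=\lceil NT\log_2(5T)\rceil+7,\qquad M=J\lceil16/\eta^2\rceil.$$

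Use gaps of length $\tau\lceil\log_2(100(N+M))\rceil$. The trial does not depend on $\psi$, and its length is at most $\tau(2T/\varepsilon)^C$ for an absolute constant $C$. Matrix norms below are operator norms unless stated otherwise.

**The low-rank part.** Let $F_t(a)$ be $f$ with argument $t$ fixed at $a$, viewed in $L^2(p^{\otimes(T-1)};\mathcal G)$. Put $F=(F_1,\dots,F_T)$, so that $\|F(a)\|^2\le T\le1/\eta$. Let $(\lambda_j,e_j)_{j\le d}$ be the eigenpairs of $\int F\otimes F\,dp$ with $\lambda_j>\eta^2$. Define

$$\phi_j=\lambda_j^{-1/2}\langle F,e_j\rangle,\qquad \phi=(\phi_1,\dots,\phi_d),\qquad F^\perp=F-\sum_j\sqrt{\lambda_j}\,\phi_je_j.$$

The $\phi_j$ are orthonormal in $L^2(p)$, and

$$d\le\eta^{-3},\qquad|\phi(a)|^2\le\eta^{-3},\qquad\int\phi_jF\,dp=\sqrt{\lambda_j}\,e_j,\qquad\Big\|\int F^\perp\otimes F^\perp dp\Big\|\le\eta^2.$$

The multilinear map $B[x_1,\dots,x_T]=\int f\prod_t\langle x_t,\phi(a_t)\rangle\,dp^{\otimes T}$ has norm at most one.

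Call a probability measure $\nu$ on $A$ *good* if $\|\int\phi\phi^\top d\nu\|\le1+1/T$ and, whenever $\|w_t\|_{L^2(\nu)}\le1$ for all $t$,

$$\Big\|\int f\prod_tw_t\,d\nu^{\otimes T}-B\Big[\int w_1\phi\,d\nu,\dots,\int w_T\phi\,d\nu\Big]\Big\|\le6T\eta.\tag{8}$$

**Lemma A.2** (Sampling). *The measure $p$ is good. The empirical measure $\hat p$ of $N$ independent draws from $p$ is good with probability at least $0.99$.*

*Proof.* Suppose $\|\int\phi\phi^\top d\nu\|\le1+1/T$. Put $x_t=\int w_t\phi\,d\nu$ and $\tilde w_t=\langle x_t,\phi\rangle$, so that $\|\tilde w_t\|^2_{L^2(p)}=|x_t|^2\le1+1/T$. Replace $w_t\nu$ by $\tilde w_tp$ for $t=1,\dots,T$ in turn.

Write $\sigma=w_t\nu-\tilde w_tp$. By Cauchy–Schwarz in the other arguments, replacement $t$ changes the integral by at most $\sqrt e\,(\iint\tilde K_t\,d\sigma\,d\sigma)^{1/2}$, where

$$\tilde K_t(a,b)=\int\langle f(y,a,z),f(y,b,z)\rangle\,p^{\otimes(t-1)}(dy)\,\nu^{\otimes(T-t)}(dz).$$

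Let $K_t(a,b)=\langle F_t(a),F_t(b)\rangle$, which is the same integral with $p$ in place of $\nu$. We have $\int F\,d\sigma=\int w_tF^\perp d\nu$. Also, the density of $\sigma$ relative to $p+\nu$ has $L^2(p+\nu)$ norm at most $3$. Therefore

$$\iint\tilde K_t\,d\sigma\,d\sigma\le\Big\|\int F^\perp\otimes F^\perp d\nu\Big\|+9\,\|\tilde K_t-K_t\|_{L^2((p+\nu)^{\otimes2})}.\tag{9}$$

For $\nu=p$ the right side is at most $\eta^2$, so $p$ is good.

Now let $\nu=\hat p$. The empirical means of $\phi\phi^\top$ and $F^\perp\otimes F^\perp$ have mean squared Hilbert–Schmidt errors at most $\eta^{-6}/N$ and $T^2/N$, respectively. We also claim that

$$\mathbb E\|\tilde K_t-K_t\|^2_{L^2((p+\hat p)^{\otimes2})}\le32T^2/N.$$

To see this, split into the four cases in which each of $a,b$ is drawn from $p$ or uniformly from the sample. Expand the square as an average over two independent index tuples for $z$. Each term is a product of two factors bounded by $2$.

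At most $2T$ sample indices are involved. When they are distinct, the two factors are independent and centered given $(a,b)$. Two indices coincide with probability at most $2T^2/N$, which proves the claim.

By Markov's inequality and the choice of $N$, with probability at least $0.99$ the first empirical error is at most $1/T$ and all the others are at most $\eta^2$. Then (9) is at most $11\eta^2$ for every $t$. Since $\sqrt{11e}<6$, inequality (8) follows. □

Define the primed objects in the same way. For a probability measure $\kappa$ on $A\times A'$, let $\Gamma(\kappa)=\int\Phi\Phi^\top d\kappa$, where $\Phi(a,c)=(\phi(a),\phi'(c))$.

**Lemma A.3** (The Gram matrix controls the error). *If $\kappa$ and $\tilde\kappa$ have good marginals and $\|\Gamma(\kappa)-\Gamma(\tilde\kappa)\|\le\eta^2$, then*

$$\|f-f'\|_\kappa\le\|f-f'\|_{\tilde\kappa}+28T\eta.$$

*Proof.* Let $w_t$ lie in the unit ball of $L^2(\kappa)$, and put $(x_t,x'_t)=\int w_t\Phi\,d\kappa$. Apply (8) to the conditional expectations of $w_t$ given each coordinate. It shows that $\int(f-f')\prod_tw_t\,d\kappa^{\otimes T}$ is within $12T\eta$ of $B[x]-B'[x']$.

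As $w$ ranges over the unit ball, $\int w\Phi\,d\kappa$ ranges over the image of the Euclidean unit ball under $\Gamma(\kappa)^{1/2}$. Positive semidefinite matrices satisfy $\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|\le\|\Gamma-\tilde\Gamma\|^{1/2}$. Each $(x_t,x'_t)$ is thus within $\eta$ of a vector obtained from the unit ball of $L^2(\tilde\kappa)$.

Both parts of all these vectors have squared norm at most $1+1/T$. Substituting the new vectors therefore changes $B[x]-B'[x']$ by at most $2\sqrt e\,T\eta\le4T\eta$. Applying (8) under $\tilde\kappa$ costs a further $12T\eta$. □

*Proof of Theorem 4.2.*

*Step 1: couple the trials.* After $j\tau$ free steps, the state is within total variation $2^{-j}$ of $\mu$, whatever the past. The joint law of the pool, indices and window observations is therefore within $0.01$ of an ideal law. Under this law the pool $Z_1,\dots,Z_N$ consists of independent draws from $p$. Given the pool and the index tuples $I_1,\dots,I_M$, the windows are independent with laws $R_T(\cdot\mid Z_{I_i})$.

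Let $Y_i$ be the value of $\psi$ on window $i$. The ideal laws of $(I_i,Y_i)_{i\le M}$ in the two systems are within $0.52$. Couple the two ideal experiments, including their pools, so that these data coincide with probability at least $0.48$. Define

$$\hat\gamma=\frac1N\sum_i\delta_{(Z_i,Z'_i)}.$$

*Step 2: equal data give a good empirical dictionary.* Equip $\mathbb R^N$ with the norm $(N^{-1}\sum_iv(i)^2)^{1/2}$. For $v_1,\dots,v_T$ in its unit ball, put

$$\hat f[v]=N^{-T}\sum_{I\in[N]^T}f(Z_I)\prod_tv_t(I(t)).$$

Given the pool, the vectors $Y_i\prod_tv_t(I_i(t))$ are independent, with mean $\hat f[v]$ and second moment at most one. Split them into $J$ equal groups. By Chebyshev's inequality, a group mean misses $\hat f[v]$ by more than $\eta$ with probability at most $1/16$. At least half of the groups miss with probability at most $2^J16^{-J/2}=2^{-J}$.

The unit ball contains a $1/(2T)$-net of size at most $(5T)^N$. By the choice of $J$, with probability at least $0.99$ a strict majority of the groups is accurate for every $T$-tuple of net points.

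Suppose this holds in both systems and the data coincide. For each net tuple, some group is then accurate in both systems, so $\|\hat f[v]-\hat f'[v]\|\le2\eta$. Let $S$ be the supremum of this difference over all tuples in the unit ball. Multilinearity gives $S\le2\eta+S/2$, so $S\le4\eta$.

Together with Lemma A.2, this gives an event $E$ of probability at least $0.44$ on which $\hat\gamma$ has good marginals and $\|f-f'\|_{\hat\gamma}\le4\eta$.

*Step 3: fix the Gram matrix.* On $E$, the matrix $\Gamma(\hat\gamma)$ has at most $2\eta^{-3}$ rows and has entries in $[-2,2]$. Cover the possible matrices by closed cubes of side $\eta^5/4$. At most $(17\eta^{-5})^{4\eta^{-6}}$ cubes are needed, and each has diameter at most $\eta^2/2$ in operator norm. Since $\eta\le10^{-3}$, there is an event $\Omega\subseteq E$ on which $\Gamma(\hat\gamma)$ lies in one fixed cube and

$$\ln(1/\Pr\Omega)\le1+4\eta^{-6}\ln(17\eta^{-5})\le\eta^{-7}.$$

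Let $\gamma_0=\mathbb E[\hat\gamma\mid\Omega]$. By convexity, $\Gamma(\gamma_0)$ lies in the same cube.

*Step 4: restore the marginals.* The law of the first pool given $\Omega$ has density at most $1/\Pr\Omega$ relative to $p^{\otimes N}$. Its relative entropy is therefore at most $\eta^{-7}$. By superadditivity and convexity, the first marginal of $\gamma_0$ has relative entropy at most $\eta^{-7}/N\le\eta^{12}$ with respect to $p$. Pinsker's inequality places it within total variation $\eta^6$ of $p$. The same argument applies to the second marginal.

Gluing with maximal couplings gives a dictionary $\gamma$ within total variation $2\eta^6$ of $\gamma_0$. Since $|\Phi|^2\le2\eta^{-3}$,

$$\|\Gamma(\gamma)-\Gamma(\gamma_0)\|\le4\eta^3\le\eta^2/2.$$

For any outcome in $\Omega$ we thus have $\|\Gamma(\gamma)-\Gamma(\hat\gamma)\|\le\eta^2$. Lemma A.3 gives $\operatorname{err}_\psi(\gamma)\le4\eta+28T\eta\le\varepsilon$. □

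*Proof of Corollary 4.3.* A trial law at total variation more than $1/2$ from the true law has Hellinger affinity at most $\sqrt3/2<e^{-1/7}$ with it. Apply Markov's inequality to the square root of the likelihood ratio. On $n$ independent trials, such a model reaches the likelihood of the truth with probability at most $e^{-n/7}$. A union bound over $\mathcal F$ and Theorem 4.2 finish the proof. □
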